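# On Learning Finite POMDPs with Subpolynomial Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every finite partially observable Markov decision process (POMDP) can be learned from $H^{o(1)}$ episodes of length $H$. More precisely, $\epsilon^{-2}(H/\epsilon)^{o(1)}$ episodes suffice to find a model that predicts the law of the whole episode, under every policy, to within $\epsilon$ in total variation. No observability, identifiability, or mixing condition is needed. The bound depends on the dynamics only through a reachability constant, which is finite for every POMDP. The published bounds known to us for this feedback model are exponential in $H$ in general and polynomial in $H$ for restricted classes. The same method gives worst-case regret $T^{1/2+o(1)}$ from a single stream of experience in weakly communicating POMDPs. Both results follow from a structure theorem: the predictions of models that are hard to tell apart lie close to a linear space of subpolynomial dimension.

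## 1 Introduction

A reinforcement learning agent meets its world either in episodes or in one unbroken stream. When it sees the state of the world, little else has to be assumed in either case. Wan & Sutton (2022) showed that weak communication is enough for off-policy average-reward control from a single stream (see Wan, Yu, & Sutton 2024 for the completed analysis). In the episodic case, Jiang & Agarwal (2018) asked whether the number of episodes must grow polynomially with their length $H$ when returns lie in $[0,1]$. Wang et al. (2020) and Li, Wang, & Yang (2021) showed that it need not. In this paper, we ask both questions for an agent that never sees the state.

For general POMDPs, random exploration gives a bound exponential in $H$ (Kearns, Mansour, & Ng 1999). This is unavoidable if the number of states grows with $H$ (Krishnamurthy, Agarwal, & Langford 2016), but that lower bound says nothing about a fixed world and a long horizon. Bounds polynomial in $H$ are known when observations are sufficiently informative about the state (Jin et al. 2020, Liu et al. 2022), and for mixtures of a few MDPs (Kwon et al. 2024). Zhou, Wang, & Du (2023) obtain logarithmic dependence on $H$ for such mixtures, provided the hidden component is disclosed after each episode.

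For a single stream, the closest work is by Even-Dar, Kakade, & Mansour (2005). They approach the optimal reward rate in connected POMDPs, at a rate exponential in a horizon time of an optimal policy. Xiong et al. (2022) obtain regret $\tilde O(T^{2/3})$. Russo, Metelli, & Restelli (2025a,b) obtain $\tilde O(\sqrt T)$, first with a known observation model and then without. These regret bounds use positivity and rank conditions, under which the model is identifiable and the belief state forgets its past quickly.

Without such conditions, many different models fit the data. Two models that agree on short experiments can also disagree on long ones. Wan & Sutton faced a non-unique solution of the optimality equation and dealt with it by characterizing the whole solution set. We likewise characterize the whole set of models that survive testing. There are two steps:

1. We show that this set splits into subpolynomially many cells, on each of which every prediction is nearly a polynomial of bounded degree.
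2. We use this to double the length of the experiments for which the surviving models can be trusted, at a subpolynomial cost per doubling.

The first step is an induction on the number of hidden states that a trajectory may use. It is inspired by work on the coin problem for bounded-width branching programs (Brody & Verbin 2010, Steinberger 2013, Chattopadhyay et al. 2018), which corresponds to having no observations. It also draws on the martingale analysis of non-homogeneous chains (Blackwell 1945, Sonin 1996) and on Yomdin's (1987) idea of alternating polynomial approximation with subdivision. The second step uses random actions as a partial reset, following Even-Dar et al., and pairwise tests in the style of Devroye & Lugosi (2001).

## 2 Preliminaries

A finite POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of hidden states, actions, and observations, and time-independent dynamics $p(s',o\mid s,a)$. The agent sees only the *history* $Y_t=(A_0,O_1,\dots,A_{t-1},O_t)$, which is a word over $\mathcal A\times\mathcal O$. The hidden state at time $t$ is $S_t$. Distances between probability distributions are in total variation.

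An *experiment* $\pi$ is a deterministic rule that, at each history, picks an action or stops, and that stops within a bounded number of steps. We write $P^\pi_{p,s}$ and $\mathbb E^\pi_{p,s}$ for probability and expectation when $\pi$ is run from state $s$. An *event* of $\pi$ is a set of its final histories.

Let $\mathcal L$ be a set of histories that is closed under taking suffixes. Denote by $\mathcal E_m$ the experiments that act only at histories in $\mathcal L$ of length less than $m$. This class is closed under stopping early. It is also closed under passing from $\pi$ to a continuation $\pi_h(w)\doteq\pi(hw)$. In the episodic setting, $\mathcal L$ contains all histories.

Fix an integer $K\ge2$. A *shuffle* tosses a fair coin before each step and takes a uniformly random action on heads. It ends at the first tails or after $K$ steps, so its mean length is at most 1. Let $\bar P$ be the state transition matrix under uniformly random actions. We say $s'$ is *$K$-reachable* from $s$ if
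$$\sum_{j=0}^{K-1}2^{-j-1}\bar P^j(s,s')\ge 1/K .$$
A shuffle from $s$ then ends in $s'$ with probability at least $1/K$. At most $K$ states are $K$-reachable from $s$.

**Assumption 1 (episodic setting).** Every episode starts in a state $s_0$, and every state is $K$-reachable from $s_0$.

This excludes no POMDP. Once the states that cannot be reached at all are deleted, it holds for all large $K$.

In the continuing setting the reward is part of the observation: $R_t=r(O_t)\in[0,1]$ for a known function $r$. A POMDP is *weakly communicating* if its hidden-state MDP is. That is, the states form one closed communicating class together with states that are transient under every policy. Let $t_0<\infty$ be the largest expected time to enter the closed class, over all policies and start states.

**Assumption 2 (continuing setting).** The POMDP is weakly communicating, and every state of the closed class is $K$-reachable from every state of that class.

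Every weakly communicating POMDP satisfies this for all large $K$.

Let $v_n(s)$ be the largest expected reward in $n$ steps from $s$, over all policies that see only the history. The sequence $\max_s v_n(s)$ is subadditive, so the optimal reward rate satisfies
$$r_*\doteq\lim_n\max_s v_n(s)/n=\inf_n\max_s v_n(s)/n.$$
Deleting the transient states lowers $\max_s v_n(s)$ by at most $t_0$ and leaves $r_*$ unchanged. The next proposition, proved in Appendix A.1, takes the place of a bounded solution of the optimality equation.

**Proposition 1.** Under Assumption 2, the following hold within the closed class for every $n$.

(a) $v_n(s)\le nr_*+10\sqrt{Kn}$ for every $s$.

(b) There are a state and a deterministic policy such that, with probability at least $3/4$,
$$\sum_{t=i+1}^{j}(r_*-R_t)\le80\sqrt{Kn}\qquad\text{for all }0\le i\le j\le n.$$

## 3 Learning Results

In this section we present the routine on which our algorithms are built and state their guarantees.

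Fix a small $\xi\in(0,1/4)$, a failure probability $\zeta\in(0,1)$, and a large integer $n$. Let $p$ denote the true dynamics, restricted to the closed class in the continuing setting. We pad its state set to $[K]=\{1,\dots,K\}$ by adding states that are never entered and that copy the outgoing dynamics of an existing state.

Let $\Theta$ be the set of dynamics on $[K]$ whose entries are all positive multiples of $n^{-4}$. Each has $d\doteq K^2|\mathcal A||\mathcal O|$ entries, so $|\Theta|\le n^{4d}$. Round the entries of $p$ up to such multiples, and remove the surplus from the largest entry of each distribution. For large $n$, this gives $\theta^\circ\in\Theta$ whose runs of at most $n$ steps are within distance $n^{-2}$ of those of $p$.

A *restart* is a shuffle, preceded in the episodic setting by starting a new episode. Put $\eta\doteq1/(64K)$, and let $m\le n$ be a power of two.

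**Elimination$(\mathcal L,m)$.** Start with $C=\Theta$. For $l=1,2,4,\dots,m$:

1. Split $C$ into at most $n^\xi$ cells, on each of which $P^\pi_{\theta,s}(E)$ varies by at most $\eta$, for all $s$, all $\pi\in\mathcal E_l$, and all events $E$. Give up if this is impossible. Choose a representative of each cell.
2. For each ordered pair $(\theta,\theta')$ of representatives, look for a *witness* $(s,\pi,E)$ with $\pi\in\mathcal E_l$ and
$$P^\pi_{\theta,s}(E)>K\max_zP^\pi_{\theta',z}(E)+1/8.$$
If there is one, run $\pi$ after each of $\lceil\eta^{-2}\log(n/\zeta)\rceil$ restarts, and let $\hat f$ be the frequency of $E$. Delete the cell of $\theta$ from $C$ if $P^\pi_{\theta,s}(E)>K\hat f+1/16$.

Return $C$.

The target of this routine is the *candidate set*
$$\mathcal Q_m\doteq\Big\{\theta\in\Theta:\ P^\pi_{\theta,s}(E)\le K\max_zP^\pi_{p,z}(E)+\tfrac14\ \text{ for all } s,\ \pi\in\mathcal E_m,\ E\Big\}.\tag{1}$$

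**Proposition 2.** Let $n$ exceed a constant depending on $K,|\mathcal A|,|\mathcal O|,\xi$. Then Elimination makes $O(n^{2\xi}\log n\log(n/\zeta))$ runs. With probability at least $1-\zeta$, it returns a set $C$ with $\theta^\circ\in C\subseteq\mathcal Q_m$.

Our main result concerns the episodic setting.

**Theorem 1.** For every $K$ and $\xi>0$ there are algorithms and a constant $c=c(K,|\mathcal A|,|\mathcal O|,\xi)$ with the following properties, for every episode length $H$ and every POMDP satisfying Assumption 1.

(a) Given $\epsilon,\zeta\in(0,1)$, the first algorithm uses at most
$$c\,\epsilon^{-2}(H/\epsilon)^\xi\log(2/\zeta)$$
episodes and outputs a POMDP. With probability at least $1-\zeta$, the laws of $Y_H$ in this POMDP and in the true one are within distance $\epsilon$ under every policy.

(b) Given $N$ and a payoff function $F(Y_H)\in[0,1]$, the second algorithm has expected regret at most $c\sqrt N(NH)^\xi$ over $N$ episodes, against the best history-dependent policy.

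Part (a) solves off-policy evaluation for all policies at once. Planning in the output gives a $2\epsilon$-optimal policy for any payoff in $[0,1]$, even one chosen after the data were collected.

**Theorem 2.** For every $K$ and $\xi>0$ there are an algorithm and a constant $c=c(K,|\mathcal A|,|\mathcal O|,\xi)$ with the following property. In every POMDP satisfying Assumption 2, from every start state, for every $T$, and using a single stream of experience,
$$Tr_*-\mathbb E\sum_{t=1}^TR_t\le c\,T^{1/2+\xi}+2t_0 .$$

The constant is the same for the whole class, which contains POMDPs arbitrarily close to losing identifiability or mixing. By Proposition 1(a), a bound of the same order holds with $v_T(s)$ in place of $Tr_*$.

**Remark:** The exponent $2$ of $1/\epsilon$ and the exponent $1/2$ of $N$ and $T$ cannot be lowered, even for two-armed bandits (see, e.g., Auer et al. 2002).

**Remark:** Knowledge of $K$ is not needed asymptotically. Run the first algorithm with $\xi=1/K$, where $K\le H/\epsilon$ is the largest value whose constant $c$ is at most $(H/\epsilon)^{1/K}$. This $K$ tends to infinity with $H/\epsilon$. The resulting algorithm uses $\epsilon^{-2}(H/\epsilon)^{o(1)}\log(2/\zeta)$ episodes and is correct for every finite POMDP once $H/\epsilon$ is large.

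## 4 Characterization of the Candidate Set

In this section we prove the structure theorem behind these results. It uses only the following weak property of $\mathcal Q_m$.

We say $C\subseteq\Theta$ is *$\omega$-confusable at length $m$* if each $\pi\in\mathcal E_m$ has a distribution $\mu_\pi$ on its final histories such that
$$\sum_h\min\{P^\pi_{\theta,s}(h),\mu_\pi(h)\}\ge\omega\qquad\text{for all }\theta\in C,\ s\in[K].\tag{2}$$
By concavity, (2) then holds for random start states too. It is equivalent to $P^\pi_{\theta,s}(E)\le\mu_\pi(E)+1-\omega$ for all events $E$.

**Lemma 1.** At length $m$, the set $\Theta$ is $|\mathcal O|^{-m}$-confusable and $\mathcal Q_m$ is $3/(4K^2)$-confusable. A set that is $\omega$-confusable at length $m$ is $\omega^2$-confusable at length $2m$.

*Proof.* For $\Theta$, take $\mu_\pi$ uniform. For $\mathcal Q_m$, take $\mu_\pi=\frac1K\sum_zP^\pi_{p,z}$. Then (1) gives $\sum_h\min\{P^\pi_{\theta,s}(h),K^2\mu_\pi(h)\}\ge3/4$, which implies the claim.

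For the last statement, let $\pi'$ be $\pi\in\mathcal E_{2m}$ cut off after $m$ steps, and put $\mu_\pi(hw)=\mu_{\pi'}(h)\mu_{\pi_h}(w)$. Given $h$, the rest of the run is a run of $\pi_h$ from a random state. Apply (2) twice, using $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$. ∎

A *prediction* is a function $\theta\mapsto\mathbb E^\pi_{\theta,s}F$, where $\pi\in\mathcal E_m$ and $F$ maps final histories to $[0,1]$.

**Theorem 3.** Fix $K,\mathcal A,\mathcal O$ and $\omega,\eta,\xi\in(0,1]$. For all large $n$, the following holds for every $\mathcal L$, every $m\le n$, and every $C\subseteq\Theta$ that is $\omega$-confusable at length $m$.

(a) $C$ splits into at most $n^\xi$ cells, on each of which every prediction varies by at most $\eta$.

(b) There is a linear space $V$ of functions on $C$, with $\dim V\le n^\xi$, such that every prediction is uniformly within $n^{-2}$ of an element of $V$.

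Throughout the proof, put
$$J\doteq\lceil20/\omega\rceil,\qquad\delta\doteq\frac{\xi}{4d(1+K(J+1))},\qquad B\doteq n^\delta,\qquad q\doteq\lceil\log^2n\rceil .$$
Constants, including the threshold for "large $n$", depend only on the quantities fixed in the theorem. The letter $c$ denotes a positive constant that may change from line to line.

### Polynomials

Identify $\theta$ with the vector of logarithms of its entries, which lies in $[-4\log n,0]^d$. Let $\mathcal P_D$ be the polynomials of degree at most $D$ in these coordinates. Write $\operatorname{osc}_Cf\doteq\max_Cf-\min_Cf$.

A positive function $G$ is *$(\rho,D,\lambda)$-flat* on $C$ if $\operatorname{osc}_C\log G\le\rho$ and $\log G$ is within $\lambda$, uniformly on $C$, of an element of $\mathcal P_D$. Under products and quotients, the values of $\rho$ add and the values of $\lambda$ add.

We need three lemmas, proved in Appendix A.2–A.4. In them, $D$ and $\alpha$ are constants and $C$ is nonempty.

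**Lemma 2 (sums).** There is a constant $D'$ with the following property. If $\rho,\lambda\le n^{-\delta/2}$ and $\lambda\ge n^{-\alpha}$, then any nonempty finite sum of $(\rho,D,\lambda)$-flat functions is $(\rho,D',2\lambda)$-flat.

**Lemma 3 (shrinking).** For $L\ge1$, there is $C'\subseteq C$ with $|C'|\ge cL^{-d}|C|$ and $\operatorname{osc}_{C'}f\le L^{-1}\operatorname{osc}_Cf$ for all $f\in\mathcal P_D$.

**Lemma 4 (spreading).** There is $C'\subseteq C$ with $|C'|\ge c|C|$ and the following property. Suppose $f\in\mathcal P_D$, $\operatorname{osc}_Cf\le n$, and $\operatorname{osc}_{C'}f\ge B^2$. Then any interval of length $B$ contains $f(\theta)$ for at most a fraction $1/J$ of the points $\theta\in C'$.

### Corridors

A *corridor* $\Gamma$ assigns a possibly empty set $\Gamma(h)\subseteq[K]$ to each nonempty history $h$. Its *width* is $\max_h|\Gamma(h)|$.

A *path* from $s$ over $h=(a_0,o_1,\dots,a_{t-1},o_t)$ is a state sequence $s=z_0,z_1,\dots,z_t$. Its *weight* under $\theta$ is $\prod_i\theta(z_i,o_i\mid z_{i-1},a_{i-1})$. The path is *inside* if $z_i\in\Gamma(h_{\le i})$ for all $i\ge1$.

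Let $Z^{s,\Gamma}_\theta(h,z)$ be the total weight of the inside paths that end in $z$. For any experiment that can produce $h$, this is the probability of producing $h$ and being in $z$, having stayed inside. We drop the subscript $\theta$ when we regard such a quantity as a function of $\theta$.

Call $C$ *$(k,D,\alpha)$-tame* if the following two conditions hold.

- Every coordinate has oscillation at most $n^{-\delta}$ on $C$.
- For all $x\in C$, $s\in[K]$, $\pi\in\mathcal E_m$, and $\Gamma$ of width at most $k$, the following has $P^\pi_{x,s}$-probability at least $1-n^{-\alpha}$: at every time $t$ at which the path is inside, $Z^{s,\Gamma}(Y_t,S_t)$ is $(n^{-\delta},D,n^{-\alpha})$-flat on $C$.

The next lemma is the main step.

**Lemma 5.** Let $k\ge1$, let $D\ge1$ and $\alpha\ge3$ be constants, and put $\alpha'\doteq2\alpha+4d+5$. There is a constant $D^+$ with the following property. If $C$ is $\omega$-confusable at length $m$ and $(k-1,D,\alpha')$-tame, then it has a $(k,D^+,\alpha)$-tame subset $C'$ with $|C'|\ge cB^{-d(J+1)}|C|$.

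*Proof.* Let $D^+$ be the degree obtained from $D$ by three applications of Lemma 2 with exponent $\alpha'$. Using degree $D^+$, apply Lemma 4 and Lemma 3 (with $L=B$) alternately. Let $C_1\supseteq\dots\supseteq C_J$ be the outputs of Lemma 4. Finally apply Lemma 3 to $C_J$ with $L=B^2$ to get $C'$. Then $C'$ has the required size, and for all $f\in\mathcal P_{D^+}$,
$$\operatorname{osc}_{C_{l+1}}f\le B^{-1}\operatorname{osc}_{C_l}f,\qquad\operatorname{osc}_{C'}f\le B^{-2}\operatorname{osc}_{C_J}f.\tag{3}$$

Fix $x\in C'$, $s$, $\pi$, and $\Gamma$ of width at most $k$, and write $Z=Z^{s,\Gamma}$. We consider only histories that $\pi$ can produce.

**Step 1: Cutting the run into blocks.**

We recursively declare some histories to be *boundaries* and some inside paths to be *counted*. These choices depend on $x$ but not on $\theta$. Let $\tilde Z_\theta(h,z)$ be the weight of the counted paths over $h$ that end in $z$, and put
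$$M_\theta(h)\doteq\sum_z\tilde Z_\theta(h,z),\qquad\varphi^h_\theta\doteq\tilde Z_\theta(h,\cdot)/M_\theta(h).$$
All entries of every $\theta$ are positive, so supports do not depend on $\theta$. The empty history is a boundary, and its trivial path is counted.

Let $h$ be a boundary. Start a run of $\pi_h$ under $x$ from a state $z_0\sim\varphi_x^h$. For nonempty $w$, let $\beta(w,z)$ be the law of $z_0$ given that the run produces $w$, stays inside, and is in $z$. The *block* after $h$ is *complete* at the first nonempty $w$ for which the laws $\beta(w,z)$, $z\in\Gamma(hw)$, are all within $1/8$ of each other. Below, $w$ never extends beyond completion.

We place *marks* on an inside path $z_0,\dots,z_t$ over $w$. Time 1 is a mark. After a mark $i$, the next mark is the first $j>i$ at which the block is complete or $\beta(w_{\le j},z_j)$ is more than $1/16$ from $\beta(w_{\le i},z_i)$. A *stretch* runs from a mark to the time just before the next mark, or to $t$ if there is no next mark.

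During the stretch that starts at $i$, the path lies in the following corridor $\Gamma'$. While the block is incomplete, $\Gamma'$ consists of the states of $\Gamma$ whose $\beta$ is within $1/16$ of $\beta(w_{\le i},z_i)$. From completion on, $\Gamma'$ is empty. In an incomplete block some two values of $\beta$ are more than $1/8$ apart. Hence **$\Gamma'$ has width at most $k-1$.**

Call the path *regular* if it has at most $q$ marks and, for each stretch $[i,j]$, the function $Z^{z_i,\Gamma'}(w_{i+1}\cdots w_j,z_j)$ is $(n^{-\delta},D,n^{-\alpha'})$-flat on $C$.

Group the regular paths from $z_0$ by their mark times and by the states at both ends of each stretch. Within a group, the stretches vary independently over their corridors. So the weight of a group is a product of at most $q$ entries of $\theta$ and at most $q$ flat functions. It is therefore $(\gamma,D,qn^{-\alpha'})$-flat, where $\gamma\doteq2qn^{-\delta}$.

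We next show that irregular paths are unlikely under any $\theta\in C$, starting from $\varphi^h_x$. Applying tameness at each mark, the probability of ever seeing a non-flat stretch is at most $n^{1-\alpha'}$. Otherwise the path first becomes irregular by receiving a $(q+1)$-th mark, one step after being regular. By the flatness of groups, this is at most twice as likely under $\theta$ as under $x$.

Under $x$, condition on $w$ and on staying inside up to $t=|w|$. By the Markov property, $\beta(w_{\le i},z_i)$ is the conditional law of $z_0$ given $z_i,\dots,z_t$. It is therefore a martingale as $i$ decreases from $t$ to $1$.

If there are $q+1$ marks, this martingale moves by more than $1/16$ on $q-1$ non-overlapping time intervals. On each of them some coordinate moves by more than $1/(8K)$, and so crosses an interval $[\frac{j}{16K},\frac{j+1}{16K}]$. Thus some coordinate upcrosses one such interval $\Omega(q)$ times. A nonnegative martingale upcrosses $[u,v]$ at least $l$ times with probability at most $(u/v)^l$ (Dubins 1962). Summing over $t\le n$, the probability of $q+1$ marks is at most $ne^{-\Omega(q)}$.

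When the block is complete at $w$, *keep* the end state $z$ if regular paths carry at least $7/8$ of the weight of the inside paths ending in $z$. Here weights are taken under $x$, starting from $\varphi_x^h$. A path over $hw$ is *counted* if:

- its part over $h$ is counted;
- its part over $w$ is regular;
- it ends in a kept state, in case the block is complete.

If the block is complete and some path over $hw$ is counted, then $hw$ is a boundary.

Under $x$, the regular paths ending in states that are not kept weigh at most 7 times as much as the irregular paths. Under $\theta$ their weight is at most twice their weight under $x$. So for $\theta\in C$, starting from $\varphi^h_x$,
$$\Pr_\theta(\text{at some time in the block, the path is inside but not counted})=O(n^{1-\alpha'}).\tag{4}$$
By construction,
$$\tilde Z_\theta(hw,z)=\sum_{z_0}\tilde Z_\theta(h,z_0)\,W_\theta(z_0,w,z),\tag{5}$$
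where $W$ is a sum of group weights. By Lemma 2, $W$ is zero or $(\gamma,D',2qn^{-\alpha'})$-flat.

**Step 2: Log-weights are nearly polynomials.**

For a complete block and a kept state $z$, define the backward kernel
$$Q_\theta(z,z_0)\doteq\tilde Z_\theta(h,z_0)W_\theta(z_0,w,z)/\tilde Z_\theta(hw,z).$$
The row $Q_x(z,\cdot)$ arises from $\beta(w,z)$ by conditioning on an event of probability at least $7/8$. So any two rows of $Q_x$ are within $3/8$.

Fix $\theta\in C$. Let $\varrho(h)$ be the ratio of the largest to the smallest value of $\tilde Z_\theta(h,\cdot)/\tilde Z_x(h,\cdot)$ on the support. For consecutive boundaries, (5) gives
$$\varrho(hw)\le e^{2\gamma}\big(1+\tfrac38(\varrho(h)-1)\big).$$
By induction, $\varrho\le1+4\gamma$ at every boundary. Hence $\varphi_\theta^h$ and $Q_\theta$ agree entrywise with $\varphi_x^h$ and $Q_x$ up to factors $1+O(\gamma)$. In particular, any two rows of $Q_\theta$ are within $1/2$. Also, (4) holds when starting from $\varphi_\theta^h$. Summing over at most $n$ blocks,
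$$P^\pi_{\theta,s}(\text{at some time, the path is inside but not counted})=O(n^{2-\alpha'}).\tag{6}$$

Let $h$ be a boundary. Let $h^-$ be the boundary $q$ blocks earlier, or the empty history if there are fewer blocks. Define $\hat Z_\theta(h,\cdot)$ by running (5) from $h^-$ with initial values $\tilde Z_x(h^-,\cdot)$.

If $h^-$ is empty, then $\hat Z=\tilde Z$. Otherwise $\hat Z_\theta(h,\cdot)/\tilde Z_\theta(h,\cdot)$ is obtained by applying $q$ kernels $Q_\theta$ to the function $\tilde Z_x(h^-,\cdot)/\tilde Z_\theta(h^-,\cdot)$. Each kernel at least halves the range of a function. Therefore, in both cases,
$$\varphi^h_\theta(z)=\big(1+O(2^{-q})\big)\,\frac{\hat Z_\theta(h,z)}{\sum_{z'}\hat Z_\theta(h,z')}.$$

The numerator and denominator are positive linear combinations of products of at most $q$ functions $W$. Apply Lemma 2 to them, and then to sums of terms $\varphi^h(z_0)W(z_0,w,z)$. We find that, for $w$ in the block after $h$,
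$$\frac{\tilde Z(hw,z)}{M(h)}\ \text{ and }\ \frac{M(hw)}{M(h)}\quad\text{are zero or }\big(O(q\gamma),\,D^+,\,O(q^2n^{-\alpha'})\big)\text{-flat on }C.\tag{7}$$

Now multiply along at most $n$ blocks. The logarithm of every nonzero $\tilde Z(h',z)$ is within $n^{2-\alpha'}$ of $\mathcal P_{D^+}$ on $C$. The same holds for $M(h')/M(h)$ whenever the boundary $h'$ extends the boundary $h$. Each block changes the oscillation of these logarithms by $O(q\gamma)=o(1)$.

These small changes could still accumulate over many blocks. Confusability prevents this.

**Step 3: The oscillation often fails to grow.**

For boundaries $h'$ extending a boundary $h$, put $\sigma_\theta(h')\doteq M_\theta(h')/M_\theta(h)$. Under $\theta$, the boundaries reached with a counted path form a terminating Markov chain. The number $\sigma_\theta(h')$ is the probability that this chain goes from $h$ to $h'$.

Let $e_\theta(h')$ be the probability that the chain terminates at $h'$, given that it is there. Apart from the event in (4), it terminates only when a counted path stops or steps out of $\Gamma$ before reaching another boundary. The probability of this is a sum of ratios of the form (7), some of them multiplied by an entry of $\theta$. Therefore
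$$e_\theta(h')\le2e_x(h')+O(n^{1-\alpha'}).\tag{8}$$

Put $\Lambda\doteq16/\omega$ and $c_0\doteq\omega/(8\Lambda)$.

*Claim.* From any boundary $h$, under $x$, the chain reaches some $h'$ with $\operatorname{osc}_{C_J}\log\sigma(h')\ge1$ with probability at most $1-c_0$.

Suppose not. Let $\nu$ be the average of the uniform distributions on $C_1,\dots,C_J$. Put $L_\theta\doteq\sigma_\theta/\sigma_x$ and $\bar L\doteq\int L_\theta\,\nu(d\theta)$. Stop the chain at the first boundary of one of two types:

- Type I: $\bar L\ge\Lambda$.
- Type II: $\bar L<\Lambda$ and $\operatorname{osc}_{C_J}\log L\ge1$.

Let $\mathcal T$ be the set of stopping boundaries. By supposition, $\sigma_x(\mathcal T)>1-c_0$. Before stopping we have $\bar L<\Lambda$. Summing (8) over the boundaries visited before stopping therefore gives
$$\int\big(1-\sigma_\theta(\mathcal T)\big)\nu(d\theta)\le2\Lambda\big(1-\sigma_x(\mathcal T)\big)+o(1)\le\omega/4+o(1).\tag{9}$$

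Call $\theta$ *heavy* at $h'\in\mathcal T$ if $\log L_\theta(h')\ge1$ for type I, or if $L_\theta(h')\ge1/\Lambda$ for type II. We show that the heavy points have $\nu$-measure at most $5/J\le\omega/4$.

By (7), $\bar L(h')\le2\Lambda$. So $L_\theta(h')>2\Lambda J$ on a set of measure at most $1/J$. Let $f\in\mathcal P_{D^+}$ approximate $\log L(h')$ as in Step 2; then $\operatorname{osc}_Cf\le n$. At the remaining heavy points, $f$ lies in an interval of constant length. There are three kinds of index $l$.

- If $\operatorname{osc}_{C_l}f\ge B^2$, these points form at most a fraction $1/J$ of $C_l$, by Lemma 4.
- If $\operatorname{osc}_{C_l}f<1/2$, then $h'$ is of type I, because $C_l\supseteq C_J$. Since $x\in C_l$ and $L_x=1$, no point of $C_l$ is heavy.
- By (3), at most three indices are of neither kind.

The total measure is at most $1/J+1/J+3/J$, as required.

Now we bound $\sigma_\theta(\mathcal T)$ from above. The type I boundaries have $\sigma_x$-measure at most $1/\Lambda$, because $\sum_{\mathcal T}\sigma_x\bar L\le1$. So the boundaries at which $\theta$ is not heavy have $\sigma_\theta$-measure at most $3/\Lambda+1/\Lambda=\omega/4$.

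Let $E_\theta$ be the set of boundaries at which $\theta$ is heavy. Apply (2) to the experiment $\pi_h$ stopped at $\mathcal T$, started from $\varphi^h_\theta$. This gives $\sigma_\theta(E_\theta)\le\mu(E_\theta)+1-\omega$, with the same $\mu$ for every $\theta$. The bound on heavy points gives $\int\mu(E_\theta)\nu(d\theta)\le\omega/4$. Altogether,
$$\int\sigma_\theta(\mathcal T)\,\nu(d\theta)\le\omega/4+\omega/4+1-\omega=1-\omega/2 .$$
This contradicts (9) and proves the claim.

**Step 4: Flatness.**

Divide the chain into rounds. A round that starts at $h$ ends at the first $h'$ with $\operatorname{osc}_{C_J}\log(M(h')/M(h))\ge1$. By the claim, under $x$, the probability that $q$ rounds end is at most $(1-c_0)^q$.

Outside this event, (7) gives $\operatorname{osc}_{C_J}\log\tilde Z(Y_t,S_t)\le2q$ whenever the path is counted. By Step 2 and (3),
$$\operatorname{osc}_{C'}\log\tilde Z(Y_t,S_t)\le(2q+1)B^{-2}+2n^{2-\alpha'}\le n^{-\delta}/2.\tag{10}$$

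It remains to replace $\tilde Z$ by $Z$. For each $\theta\in C'$, (6) gives $\sum_{h,z}(Z_\theta-\tilde Z_\theta)(h,z)=O(n^{3-\alpha'})$. So the pairs $(h,z)$ with
$$\tilde Z_\theta(h,z)<(1-n^{-\alpha-1})Z_\theta(h,z)$$
have total $\tilde Z_\theta$-weight $O(n^{\alpha+4-\alpha'})$. On pairs satisfying (10) we have $\tilde Z_x\le2\tilde Z_\theta$. Summing over at most $n^{4d}$ values of $\theta$, the probability under $x$ that a counted path meets such a pair while (10) holds is $O(n^{-\alpha-1})$.

This event, the event in (6), and the event that $q$ rounds end have total probability less than $n^{-\alpha}$ under $x$. Outside them, at every time at which the path is inside, $\log Z(Y_t,S_t)$ is within $2n^{-\alpha-1}$ of $\log\tilde Z(Y_t,S_t)$ on all of $C'$. By (10) and Step 2, $Z(Y_t,S_t)$ is then $(n^{-\delta},D^+,n^{-\alpha})$-flat on $C'$. ∎

### Proof of Theorem 3

Divide $[-4\log n,0]^d$ into cubes of side $n^{-\delta}$, and take the cube containing the most points of $C$. These points form a $(0,1,\alpha)$-tame set for every $\alpha$, because a path is inside a corridor of width 0 only at time 0.

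Apply Lemma 5 for $k=1,\dots,K$, with exponents chosen so that the last one is $3$. We obtain a $(K,D,3)$-tame subset $C'$, for a constant $D$, with
$$|C'|\ge c(\log n)^{-d}B^{-d(1+K(J+1))}|C|\ge n^{-\xi/2}|C|.$$
Subsets of $C$ are still confusable, so we can remove $C'$ and repeat. This splits $C$ into $O(n^{\xi/2}\log n)$ tame cells.

Fix a cell and a prediction, and take $\Gamma\equiv[K]$. Let $G=\sum F(h)Z(h,z)$, where the sum is over the final pairs $(h,z)$ whose $Z$ is flat on the cell. By tameness, $G\le1$ is within $n^{-3}$ of the prediction at every point of the cell. By Lemma 2, $G$ is zero or $(n^{-\delta},D',2n^{-3})$-flat. So the prediction varies by at most $n^{-\delta}+n^{-3}\le\eta$, which proves (a).

Expanding the exponential to order $\lceil3/\delta\rceil$ shows that $G$ itself is within $O(n^{-3})$ of a polynomial of constant degree. Let $V$ consist of the functions that are polynomials of this degree on each cell. Then $\dim V=O(n^{\xi/2}\log n)\le n^\xi$, which proves (b). ∎

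## 5 Proofs of Theorems 1 and 2

We use Theorem 3 with $\omega\doteq\min\{|\mathcal O|^{-2K},(3/(4K^2))^4\}$. We prove the theorems with a constant multiple of $\xi$ in place of $\xi$, which is equivalent. If Elimination gives up or returns the empty set, the calling algorithm may do anything.

### Proof of Proposition 2

The number of runs is clear from the description of the routine. For a witness, write $f^*\doteq\max_zP^\pi_{p,z}(E)$. Given the past, a restart followed by $\pi$ produces $E$ with probability between $f^*/K$ and $f^*$. There are at most $n$ witnesses. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$, all of them satisfy
$$f^*/K-\eta\le\hat f\le f^*+\eta .$$

On this event we show by induction that $\theta^\circ\in C\subseteq\mathcal Q_l$ after stage $l$. At the start of the stage, $C$ is $\omega$-confusable at length $l$ by Lemma 1. So the cells exist by Theorem 3(a).

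Let $\theta^\bullet$ represent the cell of $\theta^\circ$. Its probabilities are within $2\eta$ of the true ones. Its cell is never deleted, since
$$P^\pi_{\theta^\bullet,s}(E)\le f^*+2\eta\le K\hat f+(K+2)\eta\le K\hat f+1/16 .$$
If $(\theta,\theta^\bullet)$ has a witness, then $P^\pi_{\theta,s}(E)>K(\hat f-3\eta)+1/8>K\hat f+1/16$, so the cell of $\theta$ is deleted. Thus every model $\theta$ in a surviving cell satisfies, for all $s$, $\pi\in\mathcal E_l$, and $E$,
$$P^\pi_{\theta,s}(E)\le K\big(\max_zP^\pi_{p,z}(E)+2\eta\big)+1/8+\eta .$$
It therefore lies in $\mathcal Q_l$. ∎

### Proof of Theorem 1

For (a), let $n$ be the larger of $\lceil H/\epsilon\rceil$ and a large constant. If $H<2K$, put $C=\Theta$. Otherwise let $m$ be the largest power of two with $m\le H-K$, and obtain $C$ from Elimination. Each run fits in one episode, and $H\le4m$. By Proposition 2 and Lemma 1, with probability at least $1-\zeta$, the set $C$ contains $\theta^\circ$ and is $\omega$-confusable at length $H$. Let $V$ be the space from Theorem 3(b).

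Consider any finite family of pairs $\tau=(\pi,F)$, all started from $s_0$. Let $g_\tau\in V$ approximate the prediction for $\tau$. Among the $g_\tau$, choose a basis $g_{\tau_1},\dots,g_{\tau_j}$ of their span with the largest absolute determinant. By Cramer's rule, every $g_\tau$ is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

Estimate the true value of each $\tau_i$ to within $\epsilon/(4n^\xi)$. Since $j\le n^\xi$, this takes
$$O\big(n^{3\xi}\epsilon^{-2}\log(n/\zeta)\big)\tag{11}$$
episodes, with failure probability at most $\zeta$. Output a model $\hat\theta\in C$ that minimizes the largest discrepancy from these estimates.

The discrepancy of $\theta^\circ$ is at most $\epsilon/(4n^\xi)+n^{-2}$. Hence
$$|g_{\tau_i}(\hat\theta)-g_{\tau_i}(\theta^\circ)|\le\epsilon/(2n^\xi)+4n^{-2}\qquad\text{for all } i.$$
So $\hat\theta$ predicts the true value of every $\tau$ to within $\epsilon/2+7n^{\xi-2}\le\epsilon$.

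For (a), take the family of all deterministic $H$-step policies and all indicator functions, and halve $\zeta$. Randomized policies are mixtures of deterministic ones, so they are covered too.

For (b), let $n$ be the larger of $NH$ and a large constant, put $\zeta=n^{-2}$, and obtain $C$ as above. Start with all deterministic policies. In phase $i=1,2,\dots$, apply the procedure above to the remaining policies and the given $F$, with $\epsilon=2^{-i}$. Then discard the policies whose predicted value is more than $2^{1-i}$ below the best.

If all estimates are accurate, an optimal policy always remains, and every policy played in phase $i$ is $2^{3-i}$-optimal. By (11), the phases with $2^i\le\sqrt N$ have total regret $O(n^{3\xi}\sqrt N\log n)$. Playing any remaining policy afterwards adds $O(\sqrt N)$. Elimination and the failure events add $O(n^{2\xi}\log^2n)$. ∎

### Proof of Theorem 2

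We need one more lemma, proved in Appendix A.1.

**Lemma 6.** Under Assumption 2, let $X=\sum_t(R_t-r_*)$ be the total excess reward of an experiment. Suppose $X\ge-a$ on every final history, where $a\ge0$. Then $\mathbb E[X+a]\le K(a+1)$ from every state of the closed class.

The algorithm works in epochs of lengths $n=1,2,4,\dots$ and starts afresh in each. The epochs that begin before the closed class is entered have expected total length at most $2t_0$. Epochs shorter than a constant are played arbitrarily. Consider any other epoch. We describe a procedure that is cut off after $n$ steps, and bound the regret of every initial part of it.

Put $b\doteq80\sqrt{Kn}$ and $\zeta\doteq n^{-3}$. For $g\le1$, let $\mathcal L_g$ be the histories in which $\sum(g-R_t)\le b$ on every time interval. This set is closed under taking suffixes. Any experiment that acts only in $\mathcal L_g$ has $\sum(g-R_t)\le b+1$.

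To *test* $(g,m)$, run Elimination$(\mathcal L_g,m)$. The test *passes with* $\pi\in\mathcal E_m$ if, in some returned model and from some state, $\pi$ takes $m$ steps with probability at least $1/2$. When Elimination succeeds, the test has two properties.

- If $g\le r_*$, the test passes. This follows from Proposition 1(b), because $\theta^\circ$ is returned.
- If the test passes with $\pi$, then by (1), $\pi$ truly takes $m$ steps with probability at least $1/(4K)$ from some state. If $g>r_*$, Lemma 6 with $a=b+1$ gives $m(g-r_*)/(4K)\le K(b+2)$. So in all cases $g\le r_*+5K^2b/m$.

Start with $u=1$. For $m=1,2,4,\dots,n$, test $(u-b/m,m)$. While the test fails, lower $u$ by $b/m$ and test again. After stage $n$, repeat a shuffle followed by the last passing experiment, until one run of it takes $n$ steps.

By the first property, $u\ge r_*$ throughout. By the second, $u\le r_*+6K^2b/m$ after stage $m$. Stage 1 passes at once, and each later stage has at most $12K^2$ failed tests. So there are $O(\log n)$ tests.

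Each of the final runs takes $n$ steps with conditional probability at least $1/(4K^2)$. Hence, with probability $1-O(n^{-2})$, the whole procedure makes $O(n^{2\xi}\log^3n)$ runs.

Every run uses a level $g\ge r_*-b/m$ and has at most $m$ steps. Together with its shuffle, it therefore has regret at most $K+(b+1)+b$, and so does every initial part of it. The expected regret of any initial part of the epoch is thus $O(n^{1/2+2\xi}\log^3n)$. Summing over the epochs with $n\le T$ proves the theorem. ∎

## 6 Conclusions

We have shown that a long horizon has only a subpolynomial cost, measured in episodes, for learning a finite POMDP. We have also shown that weak communication suffices for worst-case regret with exponent $1/2$ from a single stream. Neither result requires the observations to identify the hidden state.

The results have three limits. They are statistical: the algorithms search exhaustively, and the constants are very large. The constants depend on $K$, and we have not obtained the episodic bound uniformly over POMDPs whose states become harder to reach as $H$ grows, although such bounds are known for MDPs. Finally, we do not know whether $H^{o(1)}$ can be replaced by a power of $\log H$ whose exponent depends on the size of the POMDP.

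## A Proofs

### A.1 Proofs of Lemma 6 and Proposition 1

*Lemma 6.* We may assume that the experiment takes at least one step. Fix a state $s$ of the closed class. A *cycle* is a shuffle followed by the experiment, and its length is at most some $\ell$. From any state of the closed class, the expected excess reward of a cycle is at least
$$\kappa\doteq\mathbb E_s[X+a]/K-a-1 .$$
Suppose $\kappa>0$, and repeat cycles until time $T$ is reached. At least $T/\ell$ cycles begin, and the last one overshoots $T$ by at most $\ell$ steps. By optional stopping, $v_T(s)\ge Tr_*+\kappa T/\ell-\ell$. This contradicts the definition of $r_*$, so $\kappa\le0$. ∎

*Proposition 1.* Fix a start state and a deterministic policy. Put $X_t\doteq\sum_{i\le t}(R_i-r_*)$ and $U\doteq\max_{0\le i\le j\le n}(X_j-X_i)$.

For an integer $y\ge1$, call a time $t<n$ *rising* if the process reaches $X_t+y$ by time $n$ without first falling below $X_t$. Condition on the history and hidden state at time $t$. Apply Lemma 6, with $a=1$, to the continuation that stops when either of these happens or at time $n$. It shows that $t$ is rising with probability at most $2K/y$.

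Suppose $X_j-X_i\ge2y$ with $i<j$. For $l=0,\dots,y-1$, let $t_l$ be the last time in $[i,j]$ with $X_{t_l}\le X_i+l$. Increments are at most 1, so $X_{t_l}\in(X_i+l-1,X_i+l]$ and these times are distinct. Each of them is rising. By Markov's inequality,
$$\Pr(U\ge2y)\le2Kn/y^2 .$$
With $y_0=\lceil\sqrt{2Kn}\rceil$, this gives
$$\mathbb EU\le2\sum_{y\ge0}\Pr(U\ge2y)\le2(y_0+1+2Kn/y_0)\le10\sqrt{Kn}.$$
Since $X_n\le U$, part (a) follows.

For (b), take the state and policy that attain $\max_sv_n(s)\ge nr_*$, so that $\mathbb EX_n\ge0$. For $i\le j$,
$$X_i-X_j=X_i+(X_n-X_j)-X_n\le2U-X_n .$$
So $\max_{i\le j}(X_i-X_j)$ has mean at most $20\sqrt{Kn}$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $G=\sum_iG_i$. Summing the inequalities $G_i(\theta)\le e^\rho G_i(\theta')$ gives $\operatorname{osc}_C\log G\le\rho$.

Fix $x\in C$ and put $w_i=G_i(x)/G(x)$, so that $\sum_iw_i=1$. Choose $f_i\in\mathcal P_D$ within $\lambda$ of $\log(G_i/G_i(x))$. Then $|f_i|\le2n^{-\delta/2}$ on $C$, and $\log(G/G(x))$ is within $\lambda$ of $\log\sum_iw_ie^{f_i}$.

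In the last expression, replace the exponential and then the logarithm by their Taylor polynomials of order $j=\lceil2\alpha/\delta\rceil$, at 0 and at 1 respectively. The result has degree at most $j^2D$. The error is $O(n^{-(j+1)\delta/2})\le n^{-\alpha}\le\lambda$, whatever the number of terms. ∎

### A.3 Proof of Lemma 3

We use the following theorem of Warren (1968): $l\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDl/d)^d$ sign patterns in $\{-1,1\}^l$.

Let $\mathcal W$ be $\mathcal P_D$ modulo the polynomials that are constant on $C$, with norm $\operatorname{osc}_C$. Its dimension $j$ is bounded by a constant, and we may assume $j\ge1$. Choose unit vectors $f_1,\dots,f_j$ with the largest absolute determinant. By Cramer's rule, every $f\in\mathcal W$ is a combination of them with coefficients at most $\operatorname{osc}_Cf$ in absolute value.

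For each $i$, choose $O(jL)$ thresholds that $f_i$ does not attain on $C$ and that cut its range on $C$ into intervals of length at most $1/(jL)$. By Warren's theorem, comparison with these thresholds divides $C$ into $O(L^d)$ classes. Let $C'$ be the largest class. Then $\operatorname{osc}_{C'}f_i\le1/(jL)$ for every $i$, which gives the claim. ∎

### A.4 Proof of Lemma 4

Let $\mathcal W$ and $j$ be as in A.3. For nonempty $C'\subseteq C$, define a norm on $\mathcal W$ by
$$\|f\|_{C'}\doteq\max\{\operatorname{osc}_{C'}f,\ n^{-1}\operatorname{osc}_Cf\}.$$
Its unit ball satisfies $\mathcal B_C\subseteq\mathcal B_{C'}\subseteq n\mathcal B_C$.

Start with $C'=C$. If some $f$ and some interval violate the conclusion, let $C''$ be the points of $C'$ at which $f$ lies in that interval. Then $|C''|>|C'|/J$, $\|f\|_{C'}\ge B^2$, and $\|f\|_{C''}\le B$.

Put $u=f/\|f\|_{C'}$. The convex set $\mathcal B_{C''}$ contains both $\mathcal B_{C'}$ and $Bu$. It therefore contains the disjoint sets $\frac12(\mathcal B_{C'}+tu)$ for $t=0,3,6,\dots$ up to $B$. So for large $n$, its volume is at least $2^{-j}B/3\ge\sqrt B$ times that of $\mathcal B_{C'}$.

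Replace $C'$ by $C''$ and repeat. The volume can grow by a factor of at most $n^j$ in total, so there are at most $2j/\delta$ replacements. The final set satisfies the conclusion and has at least $J^{-2j/\delta}|C|$ points. ∎
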